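\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,amsfonts}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\ee}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\newcommand{\E}{\mathbb E}
\newcommand{\cG}{\mathcal G}
\newcommand{\fG}{\mathfrak G}
\newcommand{\cR}{\mathcal R}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\loc}{\mathrm{loc}}

\title{Amortized Inference Across Transition Graphs of Subexponential Growth, and a Sharp Visit-Spacing Threshold for Multistate Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Amortized Bayesian inference for panel-observed multistate transition models (MSTMs) replaces repeated model fitting by one offline training stage, but its existing guarantees concern a single transition graph. We ask when one trained rule can serve graphs with any number $S$ of states. We consider time-homogeneous Markov models with a common visit schedule, finitely many covariate strata, and $n$ subjects starting in each non-absorbing state and stratum. Let $\nu=\Lambda\delta/\pi$, where $\Lambda$ bounds the exit rates and $\delta$ is the greatest common divisor of the visit gaps.

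We first show that $\nu=1$ is a sharp threshold even for acyclic models, which are always identifiable. Without covariates, the minimax value of $n$ needed to estimate an acyclic generator to a small fixed accuracy is polynomial in $S$ for $\nu\le1$. For $\nu>1$ it equals $\nu^{2S}$ up to polynomial factors.

We then consider known graphs of subexponential growth with independent, smooth, compactly supported priors. We assume either that $\nu<1$ or that the graphs are acyclic with detours of bounded length. One Gaussian rule, reading only the transition counts within distance $O(\log n)$ of a set $F$ of transitions, approximates their exact full-data posterior with expected Kullback--Leibler error at most $C|F|/n$. Its coordinatewise credible intervals have coverage error at most $Cn^{-1/3}$ at every parameter value. The constants do not depend on $S$, and no relation between $n$ and $S$ is required. For sets $F$ of bounded size, we deduce that a local network with polynomially bounded log-density that is accurate on finitely many small graphs is accurate on the whole family.
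\end{abstract}

\section{Introduction}

MSTMs describe how patients move between stages of disease, treatment and recovery. The transition graph is part of the scientific question. It changes when a disease is staged more finely, when recurrences are counted, or when several conditions are followed jointly, and each of these changes enlarges the state space.

With panel data, the standard analysis maximizes a likelihood built from matrix exponentials \citep{kl1985,jackson2011}. Its asymptotic theory treats the graph as fixed \citep{bs2005}. The known obstruction is aliasing: different generators can have the same exponential \citep{cuthbert1973,ss1976}. Aliasing is excluded when the largest exit rate times the visit gap is below $\pi$; see \citet{bauer2024} for a recent account. It is also excluded, at every visit gap, on an acyclic graph. These results concern uniqueness and do not say how much data a large model requires.

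Neural simulation-based inference learns a posterior approximation from simulated datasets and reuses it \citep{pm2016,cranmer2020}. \citet{zz2026} developed this approach for MSTMs under the name AIM. They showed that interval-specific transition counts are sufficient under a common schedule and discrete covariate strata, and proved consistency for a fixed graph. A new graph requires a new network, and they list both sharing across graphs and calibration as problems for future work. \citet{berghaus2024} showed empirically that one network can infer jump processes with two to six states, without a formal guarantee. For graph networks in general, \citet{yehudai2021} related generalization across graph sizes to the local patterns seen in training. To use that idea for inference, one must know that the exact posterior is itself nearly local.

We prove that it is, under the conditions of Section~\ref{sec:model}. These require subexponential growth of the graph, regular independent priors and a balanced design. They also require either $\nu<1$ or an acyclic graph with bounded detours, where $\nu$ is the product of the maximal exit rate and the common divisor of the visit gaps, divided by $\pi$. Theorem~\ref{thm:bvm} is a Bernstein--von Mises theorem for arbitrary marginals, whose error does not depend on the number of states, even logarithmically. Theorems~\ref{thm:transfer} and~\ref{thm:training} turn it into a guarantee for a network trained only on small graphs. Theorem~\ref{thm:threshold} shows that acyclicity alone is not enough. For $\nu>1$, the minimax sample size per state over acyclic models is $\nu^{2S}$ up to polynomial factors. The classical aliasing limit therefore also governs models that have no cycles and no exact aliases.

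The closest work on Gaussian posterior approximation is of two kinds. General bounds for the joint posterior need the sample size to exceed the squared dimension \citep{katsevich2023}, which here would mean $n\gg S$. \citet{cui2024} obtain dimension-free Wasserstein bounds for marginals of local distributions, in terms of the largest coordinate of a score discrepancy. Our argument is in a similar spirit, but it controls relative entropy and needs no maximum over coordinates. This matters because, for $S$ much larger than $n$, some remote counts will be atypical. Log-Sobolev inequalities were used for Laplace approximations by \citet{kgb2022}. Our lower bound builds on a phenomenon known in numerical analysis: non-normal matrices can make Sylvester equations and matrix logarithms ill-conditioned \citep{varah1979,kenney1989}. To our knowledge, neither the statistical threshold with its exponent nor a graph-uniform posterior guarantee has been established for MSTMs.

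Section~\ref{sec:method} defines the local summaries and the inference procedure. Section~\ref{sec:theory} states and proves the results, and Section~\ref{sec:discussion} discusses their scope. Two technical lemmas are proved in the appendices.

\section{Method}
\label{sec:method}

\subsection{Multistate models on a family of graphs}
\label{sec:model}

Let $\cG$ be a known directed graph on $S$ states with edge set $\mathcal E$. Subjects in stratum $g=1,\ldots,G$ share the covariate vector $x_g=(1,\bar z_g^\top)^\top\in\mathbb R^{p+1}$. They follow independent time-homogeneous Markov chains with generator $Q_g(\theta)$, in which edge $e$ has intensity
\[
\exp(x_g^\top\theta_e),\qquad \theta=(\theta_e)_{e\in\mathcal E}.
\]
The data $Y$ consist of the states of all subjects at times $0=t_0<\cdots<t_T$. Write
\[
\Delta_k=t_k-t_{k-1},\qquad P^{(k,g)}(\theta)=\exp\{\Delta_kQ_g(\theta)\}.
\]
Let $\delta$ be the largest positive number of which every $\Delta_k$ is an integer multiple, and put $\delta=0$ if there is none. For an upper bound $\Lambda$ on the exit rates, define
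\[
\nu=\Lambda\delta/\pi .
\]

A state is \emph{active} if it has an outgoing edge. The distance $d(r,u)$ between active states is the length of a shortest path through active states, ignoring directions. It is infinite if no such path exists. A common death state therefore creates no shortcuts. An edge is located at its origin, which defines $d(e,r)$, $d(e,f)$ and distances to sets of edges.

We use the following conditions.
\begin{enumerate}
\item[(C1)] \emph{Subexponential growth.} At most $v(m)$ edges lie within distance $m$ of any active state, for a fixed nondecreasing function $v$ with $\log v(m)=o(m)$.

\item[(C2)] \emph{Prior.} Each edge has one of finitely many types. The type specifies a compact box $\Theta_e\subset\mathbb R^{p+1}$ and a prior density $\mu_e$. This density is continuously differentiable on $\mathbb R^{p+1}$, is positive exactly on the interior of $\Theta_e$, and has finite Fisher information. The prior is $\mu=\prod_e\mu_e$, and all exit rates are at most $\Lambda$ on $\Theta=\prod_e\Theta_e$.

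\item[(C3)] \emph{Design.} The vectors $x_g$ span $\mathbb R^{p+1}$. In each stratum, $n\ge2$ subjects start in each active state.

\item[(C4)] \emph{Visit spacing or bounded detours.} Either (a) $\nu<1$; or (b) $\cG$ is acyclic and, for every edge $(r,s)$ with $s$ active, every directed path from $r$ to $s$ has at most $L$ edges.
\end{enumerate}
Fix $v$, the types, the strata, the schedule, $\Lambda$ and $L$, and let $\fG$ be the family of all typed graphs satisfying these conditions. Positive constants $c,C$ depend only on these fixed quantities, unless indicated, and may change from line to line. They never depend on $\cG$, $S$, $n$ or $\theta$.

Condition (C4b) places no restriction on $\nu$. Together with (C1), it covers progressive chains of any length with competing causes of death, and joint models for a fixed number of such chains. Any finite collection of acyclic graphs is also covered, including those used by \citet{zz2026}. Condition (C4a) allows recovery and arbitrary cycles.

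\subsection{Local summary statistics}

Let $N_{rs}^{(k,g)}$ count the subjects of stratum $g$ seen in $r$ at $t_{k-1}$ and in $s$ at $t_k$. Let $N_{r\cdot}^{(k,g)}$ be the row total and $\widehat P^{(k,g)}_{rs}=N_{rs}^{(k,g)}/N_{r\cdot}^{(k,g)}$, with $0/0=0$.

For a nonempty set $F$ of edges, the \emph{truncation} $\cG[F,m]$ consists of the edges within distance $m$ of $F$ and their endpoints. Endpoints farther away become absorbing. Truncation cannot decrease distances or increase exit rates, so $\fG$ is closed under truncation. We number the states in the order in which they appear as $m$ increases, breaking ties arbitrarily.

The \emph{local summary of radius $m$} records three things: the typed graph $\cG[F,m]$ with $F$ marked, the counts $N_{rs}^{(k,g)}$ from its active states to its states, and the totals of those rows. A \emph{rule of radius $m$} is a map $\varphi$ from such summaries to densities for $\theta_F=(\theta_e)_{e\in F}$. The rule is not told how large $\cG$ is. We measure its error by
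\[
\cR(\varphi;\cG,F)=\E\,\KL\{\Pi_F(\cdot\mid Y)\,\|\,\varphi\}.
\]
Here $\Pi_F(\cdot\mid Y)$ is the exact marginal posterior given all data on the whole graph, and the expectation is over the prior predictive distribution. Up to a term free of $\varphi$, this is the usual training loss $\E\{-\log\varphi(\theta_F)\}$.

\subsection{Local posterior approximation}
\label{sec:rule}

We construct an explicit rule. For a matrix $H$, write
\[
|H|_r=\sum_s|H_{rs}|,\qquad \|H\|=\max_r|H|_r .
\]
Let $R=\lceil C_0\log n\rceil$. The constants $c_0$ and $C_0$ used in this subsection are supplied by Lemmas~\ref{lem:local} and~\ref{lem:localization}.

First, for each edge $e$, minimize
\begin{equation}
\label{eq:pilot}
\sum_{r:\,d(e,r)\le R}\ee^{-c_0d(e,r)}\sum_{k,g}\bigl|\widehat P^{(k,g)}-\bar P^{(k,g)}(\vartheta)\bigr|_r
\end{equation}
over the parameter space of $\cG[e,2R]$. Here $\bar P$ denotes the transition matrices of that truncation, extended by zero. Let $\tilde\theta_e$ be the $e$-component of a minimizer.

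Second, put $\cG'=\cG[F,3R]$. Let $P'$ denote its transition matrices and $nJ'$ its Fisher information under (C3). Let $j(r,s)$ be the least number of jumps leading from $r$ to $s$, and define
\[
U^{\loc}(\vartheta)=\frac1n\sum_{k,g}\ \sum_{r:\,d(F,r)\le2R}\ \sum_{s:\,j(r,s)\le R}
N_{rs}^{(k,g)}\,\nabla\log P'^{(k,g)}_{rs}(\vartheta).
\]
Let $V$ consist of the rows of $J'(\tilde\theta)^{-1}$ that belong to $F$. A scoring step, as in Le Cam's one-step method \citep[Section~5.7]{vdv1998}, gives
\begin{equation}
\label{eq:rule}
\hat\theta_F=\tilde\theta_F+VU^{\loc}(\tilde\theta),\qquad
\widehat\Sigma=V_{FF}/n,\qquad
\varphi^*=\mathcal N(\hat\theta_F,\widehat\Sigma).
\end{equation}
The rule $\varphi^*$ has radius $5R$.

\subsection{Offline training and posterior inference}
\label{sec:algorithm}

A network can be trained in place of \eqref{eq:rule}, using simulation alone. Fix a target family $\mathfrak F\subseteq\fG$, possibly infinite, and a bound $k_0$ on the number of edges queried jointly. The training graphs are
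\[
\mathcal T=\{(\cG[F,10R],F):\ \cG\in\mathfrak F,\ 1\le|F|\le k_0\}.
\]
Each has at most $2k_0v(10R)$ states, so $\mathcal T$ is finite. For example, consider progressive chains with death, with one edge type for progression and one for death, and take $k_0=1$. There are then $O(\log^2n)$ training graphs, each with $O(\log n)$ states.

\begin{center}
\begin{minipage}{0.94\textwidth}
\hrule\vspace{0.6em}
\noindent\textbf{Algorithm 1. Training once for a family of graphs}
\vspace{0.4em}

\noindent\textbf{Inputs:} the training graphs $\mathcal T$, a simulation budget $M$ per graph, and a finite class $\mathcal Q$ of rules of radius $5R$, such as a network with finite-precision weights.
\begin{enumerate}
\item \textbf{Simulate.} For each $\tau\in\mathcal T$, draw $M$ independent parameter--dataset pairs. Let $\widehat{\mathcal L}_\tau(\varphi)$ be the average of $-\log\varphi(\theta_F)$ over them.
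\item \textbf{Train.} Choose $\hat\varphi\in\mathcal Q$ to minimize
$\max_{\tau\in\mathcal T}\{\widehat{\mathcal L}_\tau(\varphi)-\min_{\psi\in\mathcal Q}\widehat{\mathcal L}_\tau(\psi)\}$.
\item \textbf{Infer.} Given data on any $\cG\in\mathfrak F$ and a query $F$, apply $\hat\varphi$ to the local summary.
\end{enumerate}
\vspace{0.2em}\hrule
\end{minipage}
\end{center}

\section{Theoretical Properties}
\label{sec:theory}

We first quantify how well transition matrices determine a generator and derive the sample size threshold. We then show that $\varphi^*$ approximates the exact posterior, and deduce the guarantees for trained rules. Throughout, $\gamma_t$ denotes the entire function
\[
\gamma_t(w)=\int_0^t\ee^{sw}\,ds=\frac{\ee^{tw}-1}{w}.
\]
Its zeros are the nonzero integer multiples of $2\pi\ii/t$.

\subsection{Quantitative identifiability}

\begin{lemma}[Stability of the generator]
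\label{lem:stability}
Let $Q,Q'$ be generators on $S$ states with exit rates at most $\Lambda$, and put $D_k=\ee^{\Delta_kQ}-\ee^{\Delta_kQ'}$. There are constants $C$ and $\rho<1$, depending only on $\Lambda$ and the schedule, with the following properties.
\begin{enumerate}
\item[(a)] If $\nu<1$ and $K=I+Q/\Lambda$, then for every state $r$,
\[
|Q-Q'|_r\le C\sum_{i\ge0}\rho^i\sum_u(K^i)_{ru}\sum_k|D_k|_u .
\]
In particular, $\|Q-Q'\|\le C\max_k\|D_k\|$.
\item[(b)] If $Q$ and $Q'$ are upper triangular, then $\|Q-Q'\|\le CS^4\max(1,\nu)^S\max_k\|D_k\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The matrices $K$ and $K'=I+Q'/\Lambda$ are stochastic. Let $\mathsf L$ be left multiplication by $\Lambda K$ and $\mathsf R$ right multiplication by $\Lambda K'$. These operators commute and have norm at most $\Lambda$. By Duhamel's formula,
\[
D_k=\int_0^{\Delta_k}\ee^{sQ}(Q-Q')\ee^{(\Delta_k-s)Q'}ds
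=\ee^{\Delta_k(\mathsf R-\Lambda)}\gamma_{\Delta_k}(\mathsf L-\mathsf R)(Q-Q').
\]
Every common zero of the $\gamma_{\Delta_k}$ has modulus at least $2\pi/\delta$, and there is none if $\delta=0$. Fix $\rho\in(\nu,1)$, so that the disc $|w|\le2\Lambda/\rho$ contains no common zero. On this disc each $\gamma_{\Delta_k}$ is a polynomial times a function without zeros. B\'ezout's identity for the polynomials gives functions $a_k$, holomorphic near the disc, with $\sum_ka_k\gamma_{\Delta_k}=1$. Hence
\[
Q-Q'=\sum_ka_k(\mathsf L-\mathsf R)\,\ee^{\Delta_k(\Lambda-\mathsf R)}D_k .
\]
The function $a_k(x-y)\ee^{\Delta_k(\Lambda-y)}$ is holomorphic near $\{|x|,|y|\le\Lambda/\rho\}$. Cauchy's estimates therefore give
\[
Q-Q'=\sum_k\sum_{i,j\ge0}c_{kij}K^iD_kK'^j,\qquad |c_{kij}|\le C\rho^{i+j}.
\]
Right multiplication by a stochastic matrix does not increase $|\cdot|_u$, which proves (a).

(b) By (a) we may assume $\nu\ge1$. Rescale time so that $\delta=1$ and $\Lambda=\pi\nu$. Put $P=\ee^Q$ and $P'=\ee^{Q'}$. There are integers $m_k$ with $\sum_km_k\Delta_k=1$, so $P=\prod_k(\ee^{\Delta_kQ})^{m_k}$. Since $\|\ee^{\pm\Delta_kQ}\|\le\ee^{2\Lambda\Delta_k}$, telescoping gives $\|P-P'\|\le C\max_k\|D_k\|$. Both generators have real spectrum and are thus principal logarithms. It follows that
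\begin{equation}
\label{eq:log}
Q-Q'=\int_0^\infty(x+P)^{-1}(P-P')(x+P')^{-1}dx .
\end{equation}

Let $\Gamma$ be the boundary of the rectangle $-2\Lambda\le\operatorname{Re}z\le\Lambda$, $|\operatorname{Im}z|\le\pi-1/S$. For $z\in\Gamma$ and $q\in[0,\Lambda]$ we have $|z+q|\ge\pi-1/S$. Write $Q=-W+WA$, where $W$ is the diagonal matrix of exit rates and $A$ is the strictly upper triangular jump matrix. Then
\[
(z-Q)^{-1}=\sum_{l\ge0}\{(z+W)^{-1}WA\}^l(z+W)^{-1}.
\]
The entry $(A^l)_{ij}$ vanishes for $l>j-i$, and $\sum_l(A^l)_{ij}\le1$ is a hitting probability. Therefore, for $i\le j$,
\[
|(z-Q)^{-1}_{ij}|\le\{\Lambda/(\pi-1/S)\}^{j-i}\le C\nu^{j-i}.
\]
On the rectangle, $|x+\ee^z|\ge(x+|\ee^z|)\cos(\operatorname{Im}z/2)\ge c(1+x)/S$ for $x\ge0$. Cauchy's formula for $z\mapsto(x+\ee^z)^{-1}$ yields
\[
|(x+P)^{-1}_{ij}|\le CS\nu^{j-i}/(1+x),
\]
and the same holds for $P'$. All three factors in \eqref{eq:log} are upper triangular, so $|(Q-Q')_{ij}|\le CS^3\nu^{j-i}\|P-P'\|$. Summing over $j$ proves (b).
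\end{proof}

\begin{lemma}[Local identifiability]
\label{lem:local}
There is $c_0>0$ such that, for all $\cG\in\fG$, $\theta,\vartheta\in\Theta$ and $e\in\mathcal E$,
\[
|\theta_e-\vartheta_e|\le C\sum_{r\ \mathrm{active}}\ee^{-c_0d(e,r)}\sum_{k,g}\bigl|P^{(k,g)}(\theta)-P^{(k,g)}(\vartheta)\bigr|_r .
\]
\end{lemma}

\begin{proof}
The intensities lie in a compact subset of $(0,\infty)$ and the $x_g$ span $\mathbb R^{p+1}$. It therefore suffices to show, for $Q=Q_g(\theta)$ and $Q'=Q_g(\vartheta)$, that
\begin{equation}
\label{eq:rowlocal}
|Q-Q'|_r\le C\sum_{u\ \mathrm{active}}\ee^{-c_0d(r,u)}\sum_k|D_k|_u .
\end{equation}
Under (C4a) this follows from Lemma~\ref{lem:stability}(a). Indeed, $|D_k|_u=0$ for absorbing $u$, and $(K^i)_{ru}=0$ for active $u$ with $d(r,u)>i$.

Assume (C4b). Let $A,A'$ be the blocks of $Q,Q'$ between active states, and $B,B'$ the blocks from active to absorbing states. Let $\mathcal I$ be either $\{r\}$ or the set of states on directed paths from $r$ to $s$, for an edge $(r,s)$ with $s$ active. Then $|\mathcal I|\le v(L)$, and no path leaves $\mathcal I$ and returns. The $\mathcal I\times\mathcal I$ block of $\ee^{tQ}$ is thus the exponential of that block of $tQ$. Merging the other states into one absorbing state and applying Lemma~\ref{lem:stability}(b) gives
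\begin{equation}
\label{eq:activeblock}
|A-A'|_r\le C\sum_{u:\,d(r,u)\le L}\sum_k|D_k|_u .
\end{equation}

With $t=\Delta_1$, the active-to-absorbing block of $\ee^{tQ}$ is $\gamma_t(A)B$. Writing $D^\circ$ for the same block of $D_1$, we have
\[
B-B'=\gamma_t(A)^{-1}\bigl[D^\circ-\{\gamma_t(A)-\gamma_t(A')\}B'\bigr].
\]
Let $K=I+A/\Lambda$, which is substochastic. Since $\gamma_t$ has no zero in the disc $|w+\Lambda|\le\Lambda$, we can write $\gamma_t(A)^{-1}=\sum_ic_iK^i$ with $|c_i|\le C\rho^i$ for some $\rho<1$. Duhamel's formula and the Poisson expansion of $\ee^{sA}$ give
\[
|\gamma_t(A)-\gamma_t(A')|_u\le C\sum_i\rho^i\sum_w(K^i)_{uw}|A-A'|_w .
\]
Consequently
\[
|B-B'|_r\le C\sum_i(i+1)\rho^i\sum_u(K^i)_{ru}\bigl(|D_1|_u+|A-A'|_u\bigr).
\]
Together with \eqref{eq:activeblock}, this proves \eqref{eq:rowlocal}.
\end{proof}

\subsection{The visit-spacing threshold}

In this subsection there are no covariates, conditions (C1)--(C4) are not imposed, and $n$ subjects start in every state. Let $\mathcal A_S$ be the set of upper triangular generators on $S$ states with exit rates at most $\Lambda$. These are the acyclic models with a known ordering of the states. Let $n^*(S,\varepsilon)$ be the least $n$ for which some estimator satisfies
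\[
\inf_{Q\in\mathcal A_S}\Pr\nolimits_Q(\|\widehat Q-Q\|\le\varepsilon)\ge3/4 .
\]

\begin{theorem}[Sharp threshold for acyclic models]
\label{thm:threshold}
There are positive constants $\varepsilon_0,S_0,C$, depending only on $\Lambda$ and the schedule, such that the following hold for $0<\varepsilon\le\varepsilon_0$ and $S\ge S_0$.
\begin{enumerate}
\item[(a)] If $\nu<1$, then $n^*(S,\varepsilon)\le CS/\varepsilon^2$. This remains true if $\mathcal A_S$ is replaced by all generators with exit rates at most $\Lambda$.
\item[(b)] If $\nu\ge1$, then $n^*(S,\varepsilon)\le CS^9\nu^{2S}/\varepsilon^2$.
\item[(c)] If $\nu>1$, then $n^*(S,\varepsilon)\ge S^{-C}\nu^{2S}/\varepsilon^2$.
\end{enumerate}
In particular, $\lim_{S\to\infty}n^*(S,\varepsilon)^{1/S}=\max(1,\nu)^2$.
\end{theorem}

\begin{proof}
\emph{Upper bounds.} Given the states at $t_{k-1}$, each row of counts is multinomial. With $N$ trials, its empirical $\ell^1$ error has mean at most $(S/N)^{1/2}$. By the bounded differences inequality, the error exceeds its mean by $(2x/N)^{1/2}$ with probability at most $\ee^{-x}$. Each subject stays in its initial state throughout with probability at least $\ee^{-\Lambda t_T}$. Hence all row totals exceed $cn$, except with probability $S\ee^{-cn}$. For $n\ge CS$, a union bound gives
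\[
\max_k\|\widehat P^{(k)}-\ee^{\Delta_kQ}\|\le C(S/n)^{1/2}
\]
with probability at least $3/4$. Let $\widehat Q$ minimize the left-hand side over the class of generators. Lemma~\ref{lem:stability} gives (a) and (b).

\emph{Lower bound: the model.} Let $\omega=\pi/\delta<\Lambda$ and $m=\lfloor(S-1)/2\rfloor$. We use two chains and a death state,
\[
a_{m-1}\to\cdots\to a_0,\qquad b_0\to\cdots\to b_{m-1}\to\dagger .
\]
Any remaining state is isolated. The edge $a_i\to a_{i-1}$ has rate $\lambda_i$, with $\lambda_0=0$, and the edges of the second chain have rate $\Lambda$. There are also edges $a_i\to b_j$ with rates $X_{ij}$. Finally, the rate of $a_i\to\dagger$ is chosen to make the exit rate of $a_i$ equal to $\Lambda$. This graph is acyclic. Put
\[
\Lambda_0=\frac{\Lambda+\omega}2,\qquad
l=\Bigl\lceil\frac{4\log m}{\log(\Lambda_0/\omega)}\Bigr\rceil,\qquad
\lambda_i=\begin{cases}\Lambda(1-1/m),&1\le i<m-l,\\ \Lambda_0,&m-l\le i<m.\end{cases}
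\]

Let $A$ and $B$ be the diagonal blocks of the generator for the two chains, and let $\mathsf DX=AX-XB$. Treating entries with a negative index as zero,
\[
(\mathsf DX)_{ij}=\lambda_iX_{i-1,j}-\Lambda X_{i,j-1},
\]
so $\mathsf D$ has norm at most $2\Lambda$. The $(a,b)$ block of $\ee^{tQ}$ is linear in $X$ and equals
\[
\Psi_t(X)=\int_0^t\ee^{sA}X\ee^{(t-s)B}ds=\{\gamma_t(\mathsf D)X\}\,\ee^{tB}.
\]

\emph{A direction that the visits barely detect.} Define
\[
Z_{ij}=\binom{i+j}{i}\frac{\lambda_1\cdots\lambda_i\,(-\Lambda)^j}{(2\ii\omega)^{i+j+1}},\qquad 0\le i,j<m .
\]
Pascal's rule gives $(2\ii\omega-\mathsf D)Z=E_{00}$, the matrix with a single one in position $(0,0)$. For $t=\Delta_k$ we have $\gamma_t(2\ii\omega)=0$, so $\eta_t(w)=\gamma_t(w)/(2\ii\omega-w)$ is entire. Hence
\begin{equation}
\label{eq:invisible}
\|\Psi_t(Z)\|=\|\{\eta_t(\mathsf D)E_{00}\}\ee^{tB}\|\le C,\qquad t=\Delta_1,\ldots,\Delta_T .
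\end{equation}
Since $\Psi_t$ is a real linear map, the same bound holds for $\operatorname{Im}Z$.

Put $\zeta=\|\operatorname{Im}Z\|$ and $H=\operatorname{Im}Z/\zeta$. The entry $Z_{m-1,m-1}$ is purely imaginary. Using $\binom{2m-2}{m-1}\ge4^{m-1}/(2m)$ and $(1-1/m)^{m-1}\ge1/\ee$, we obtain
\begin{equation}
\label{eq:zeta}
\zeta\ge|Z_{m-1,m-1}|\ge\frac cm\,\nu^{2m-l}(\Lambda_0/\omega)^l\ge cm^3\nu^{2m-l}.
\end{equation}
Also $|Z_{ij}|\le\nu^{i+j}/(2\omega)$. Thus $|H|_i\le Cm^{-2}$ for $i<m-l$, while $\|H\|=1$.

\emph{Two hypotheses.} Let $\kappa=(\Lambda-\Lambda_0)/4$ and $\varepsilon\le\kappa/4$, and set
\[
X_{ij}^\pm=\kappa m^{-2}+2\varepsilon(|H_{ij}|\pm H_{ij}).
\]
Row $i$ sums to at most $\kappa/m+4\varepsilon|H|_i$. For large $m$ this is at most $(\Lambda-\lambda_i)/2$ for every $i$. We obtain generators $Q^\pm\in\mathcal A_S$ with $\|Q^+-Q^-\|\ge4\varepsilon$, in which every rate $a_i\to b_j$ and $a_i\to\dagger$ is at least $cm^{-2}$.

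The transition matrices of $Q^+$ and $Q^-$ differ only in the entries from $a_i$ to $b_j$ or $\dagger$. Considering paths with one jump shows that these entries are at least $cm^{-2}$. By \eqref{eq:invisible}, and because rows sum to one, the matrices differ by at most $C\varepsilon/\zeta$ in norm. The $\chi^2$ divergence between corresponding rows, and hence their Kullback--Leibler divergence, is at most $Cm^2\varepsilon^2/\zeta^2$. By the chain rule, the divergence between the two laws of $Y$ is at most $Cnm^3\varepsilon^2/\zeta^2$.

A successful estimator forces these laws to have total variation distance at least $1/2$. Pinsker's inequality then gives $n\ge c\zeta^2/(m^3\varepsilon^2)$. Since $2m\ge S-2$ and $l=O(\log S)$, \eqref{eq:zeta} proves (c).
\end{proof}

\begin{remark}
Exponential ill-conditioning does not need finely tuned rates. Suppose that all exit rates and forward rates of the two chains lie in $[\Lambda-\eta,\Lambda]$, where $0<\eta<\Lambda$ and $\rho=(\eta^2+\omega^2)^{1/2}/(\Lambda-\eta)<1$. Put $z=-\Lambda+\ii\omega$. Solving the bidiagonal recursions from $y_{m-1}=w_{m-1}=1$ gives geometrically decaying vectors with $Ay=zy+O(\rho^m)$ and $w^\top B=\bar zw^\top+O(\rho^m)$. Since $\gamma_{\Delta_k}(z-\bar z)=0$, we get $\Psi_{\Delta_k}\{\operatorname{Re}(yw^\top)\}=O(\rho^m)$. A long chain thus behaves as if it had complex eigenvalues, and these alias each other.
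\end{remark}

\subsection{Dimension-free posterior approximation}

We return to (C1)--(C4). Let $\ell=\sum_i\ell_i$ be the panel log-likelihood, summed over subjects. Put $U=\nabla\ell/n$, and let $nJ$ be the Fisher information. Subscripts $e,f$ select the blocks belonging to edges, and $\partial_e$ is the derivative in any coordinate of $\theta_e$. For a fixed true parameter $\theta\in\Theta$, let $\|\cdot\|_q$ denote the $L^q$ norm. The number $\xi_i$ of jumps that subject $i$ makes before $t_T$ is dominated by a Poisson variable with mean $\Lambda t_T$. Together with (C1), this gives, for every $a>0$,
\begin{equation}
\label{eq:basic}
\E_\theta\,\ee^{a\xi_i}\le C_a,\qquad \sum_{f:\,d(e,f)\ge m}\ee^{-ad(e,f)}\le C_a\ee^{-am/2}.
\end{equation}
The second bound also holds for sums over active states. The next lemma is proved in Appendix~\ref{app:likelihood}.

\begin{lemma}[Likelihood estimates]
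\label{lem:likelihood}
The following hold for all $\cG\in\fG$ and $\theta\in\Theta$.
\begin{enumerate}
\item[(a)] If subject $i$ starts in $u$, then for $a=1,2,3$,
\[
\sup_{\vartheta\in\Theta}|\partial_{e_1}\cdots\partial_{e_a}\ell_i(\vartheta)|\le C^{1+\xi_i}\,\ee^{-d(u,e_1)-\cdots-d(u,e_a)} .
\]
\item[(b)] We have $cI\preceq J(\theta)\preceq CI$, $|\{J(\theta)^{-1}\}_{ef}|\le C\ee^{-cd(e,f)}$ and $\|U_e(\theta)\|_4\le Cn^{-1/2}$.
\item[(c)] Let $\tilde\theta$ be any $\Theta$-valued random vector, possibly dependent on the data, with $\max_e\|\tilde\theta_e-\theta_e\|_8\le C_1n^{-1/2}$. Then, with $C$ depending also on $C_1$,
\[
\sum_f\|J_{ef}(\tilde\theta)-J_{ef}(\theta)\|_4\le\frac C{\sqrt n},\qquad
\bigl\|U_e(\tilde\theta)-U_e(\theta)+\{J(\tilde\theta)(\tilde\theta-\theta)\}_e\bigr\|_2\le\frac Cn .
\]
\end{enumerate}
\end{lemma}

Data on $\cG$ and on a truncation can be coupled as follows. Keep the subjects who start in active states of the truncation, and stop each trajectory when it first leaves those states. This produces a dataset from the truncated model with the same edge parameters. Let $U'$ be its normalized score for $\cG'=\cG[F,3R]$, and extend $V$ by zero columns to all edges of $\cG$. The next lemma is proved in Appendix~\ref{app:localization}.

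\begin{lemma}[Localization]
\label{lem:localization}
If the constant $C_0\ge1$ is large enough, then for all $\cG\in\fG$, $\theta\in\Theta$ and $F$:
\begin{enumerate}
\item[(a)] $\|\tilde\theta_e-\theta_e\|_8\le Cn^{-1/2}$ for every edge $e$;
\item[(b)] $\|\{V(U^{\loc}-U')(\tilde\theta)\}_e\|_2+\|\{V(U'-U)(\theta)\}_e\|_2\le C/n$ for every $e\in F$.
\end{enumerate}
\end{lemma}

\begin{theorem}[Dimension-free Bernstein--von Mises theorem]
\label{thm:bvm}
Suppose that (C1)--(C4) hold. For every $\cG\in\fG$, $n\ge2$ and nonempty $F\subseteq\mathcal E$, the rule \eqref{eq:rule} has the following properties.
\begin{enumerate}
\item[(a)] Its error relative to the exact full-data posterior satisfies
\[
\E\,\KL\{\Pi_F(\cdot\mid Y)\,\|\,\mathcal N(\hat\theta_F,\widehat\Sigma)\}\le C|F|/n .
\]
\item[(b)] For every $\theta\in\Theta$ and every scalar coordinate $j$ of $\theta_F$, we have $c/n\le\widehat\Sigma_{jj}\le C/n$ and
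\[
\sup_x\Bigl|\Pr\nolimits_\theta\bigl\{(\hat\theta_j-\theta_j)/\widehat\Sigma_{jj}^{1/2}\le x\bigr\}-\Phi(x)\Bigr|\le Cn^{-1/3},
\]
where $\Phi$ is the standard normal distribution function.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Linear expansion.} Apply Lemma~\ref{lem:likelihood}(b) to $\cG'$. For every dataset, the eigenvalues of $\widehat\Sigma$ lie in $[c/n,C/n]$ and $|V_{ef}|\le C\ee^{-cd(e,f)}$. Since $VJ'(\tilde\theta)$ is the projection onto the coordinates in $F$,
\[
\hat\theta_F-\theta_F-VU'(\theta)
=V(U^{\loc}-U')(\tilde\theta)+V\{U'(\tilde\theta)-U'(\theta)+J'(\tilde\theta)(\tilde\theta-\theta)\}.
\]
Lemmas~\ref{lem:likelihood}(c) and~\ref{lem:localization}, with \eqref{eq:basic}, give for every $e\in F$ and $\theta\in\Theta$
\begin{equation}
\label{eq:linear}
\|\hat\theta_e-\theta_e-\{VU'(\theta)\}_e\|_2\le C/n,\qquad
\|\hat\theta_e-\theta_e-\{VU(\theta)\}_e\|_2\le C/n .
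\end{equation}

\emph{Proof of (a).} Fix $Y$. Let $h\propto\mu\,\ee^{\ell}$ be the joint posterior density and $h_F$ its marginal. Both are continuously differentiable with compact support. We use the Gaussian log-Sobolev inequality \citep{gross1975}. It states that, for such a density $h_F$ and a Gaussian density $\varphi^*$ with covariance $\widehat\Sigma$,
\[
\KL(h_F\|\varphi^*)\le\frac12\int h_F\,\bigl|\widehat\Sigma^{1/2}\nabla\log(h_F/\varphi^*)\bigr|^2 .
\]
Because $\widehat\Sigma^{-1}\preceq CnI$, this implies
\begin{equation}
\label{eq:lsi}
\KL(h_F\|\varphi^*)\le Cn\int h_F(\theta_F)\,\bigl|\widehat\Sigma\nabla\log h_F(\theta_F)+\theta_F-\hat\theta_F\bigr|^2d\theta_F .
\end{equation}
Integration over the coordinates outside $F$ shows that
\[
\E(\partial_f\log h\mid\theta_F,Y)=\begin{cases}\partial_f\log h_F,&f\in F,\\0,&f\notin F.\end{cases}
\]
The matrix $V$ is a function of $Y$, and $V_{FF}=n\widehat\Sigma$. Hence
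\[
\widehat\Sigma\nabla\log h_F+\theta_F-\hat\theta_F
=\E\bigl\{\theta_F+VU(\theta)-\hat\theta_F+n^{-1}V\nabla\log\mu(\theta)\bigm|\theta_F,Y\bigr\}.
\]
Insert this in \eqref{eq:lsi}, apply Jensen's inequality, and average over $Y$. The pair $(\theta,Y)$ then has its joint law, which is also obtained by drawing $\theta$ from the prior and then $Y$ from the model. Thus
\[
\E\,\KL(h_F\|\varphi^*)\le Cn\sum_{e\in F}\Bigl[\E\bigl|\theta_e+\{VU(\theta)\}_e-\hat\theta_e\bigr|^2+n^{-2}\,\E\bigl|\{V\nabla\log\mu(\theta)\}_e\bigr|^2\Bigr].
\]
The first expectation is at most $C/n^2$ by \eqref{eq:linear}. The second is bounded, by the decay of $V$, Minkowski's inequality and the finite Fisher information of the $\mu_f$. This proves (a).

\emph{Proof of (b).} Let $j$ belong to edge $e$, and put $V^0=J'(\theta)^{-1}$. The resolvent identity and Lemma~\ref{lem:likelihood}(b,c) give $\sum_f\|V_{ef}-V^0_{ef}\|_4\le Cn^{-1/2}$. With \eqref{eq:linear} and H\"older's inequality, this yields
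\[
\bigl\|(\hat\theta_j-\theta_j)/\widehat\Sigma_{jj}^{1/2}-W\bigr\|_2\le Cn^{-1/2},\qquad
W=(n/V^0_{jj})^{1/2}\{V^0U'(\theta)\}_j .
\]
The variable $W$ has variance one and is a sum of independent centered terms, one for each subject. By Lemma~\ref{lem:likelihood}(a,b), the term of a subject starting in $u$ is bounded by $n^{-1/2}C^{1+\xi_i}\ee^{-cd(u,e)}$. The third absolute moments therefore sum to at most $Cn^{-1/2}$. By the Berry--Esseen theorem, the distribution function of $W$ is within $Cn^{-1/2}$ of $\Phi$. By Chebyshev's inequality, the remainder exceeds $n^{-1/3}$ with probability at most $Cn^{-1/3}$. This proves (b).
\end{proof}

\begin{remark}
Part (a) needs neither log-concavity of the posterior nor an event on which all parameters are estimated well. It needs only the second moment bound \eqref{eq:linear}, one edge at a time. This is why no factor $\log S$ appears.
\end{remark}

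\begin{remark}
The constant in (C4a) cannot be increased, as an aliasing example of the classical kind shows. Suppose that $\omega=\pi/\delta<\lambda<\Lambda$. Let $\bar Q$ generate the symmetric walk on a cycle of four states with exit rate $\lambda$. Put $y=(1,0,-1,0)^\top/\sqrt2$ and $w=(0,1,0,-1)^\top/\sqrt2$. For $a$ near one,
\[
Q_a=\bar Q+\omega(a\,yw^\top-a^{-1}wy^\top)
\]
is a generator on the same graph. The second term commutes with $\bar Q$ and has square $-\omega^2(yy^\top+ww^\top)$. Hence $\ee^{\Delta_kQ_a}$ does not depend on $a$. Small boxes around the log-intensities of $Q_1$ are allowed by (C2), yet no rule can satisfy Theorem~\ref{thm:bvm}(b) on them.
\end{remark}

\subsection{Transfer from small to large graphs}

The next result applies to any local rule with bounded log-density, however it was obtained. Call a rule \emph{$B$-bounded} if $|\log\varphi|\le B$ on $\Theta_F$ for every input. From here on, constants may also depend on $k_0$.

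We need a bounded version $\varphi^\circ$ of $\varphi^*$. Replace $\hat\theta_F$ by its projection onto $\Theta_F$ in the norm defined by $\widehat\Sigma^{-1}$. Since $\Theta_F$ is convex, the density does not decrease at any point of $\Theta_F$. For $|F|\le k_0$, the rule $\varphi^\circ$ is therefore $Cn$-bounded and satisfies
\begin{equation}
\label{eq:circ}
\cR(\varphi^\circ;\cG,F)\le C/n\qquad\text{for all }\cG\in\fG .
\end{equation}

\begin{theorem}[Transfer across graphs]
\label{thm:transfer}
Suppose that (C1)--(C4) hold, and let $\varphi$ be a $B$-bounded rule of radius $5R$. For every $b>0$, $\cG\in\fG$ and $1\le|F|\le k_0$,
\[
\bigl|\cR(\varphi;\cG,F)-\cR(\varphi;\cG[F,10R],F)\bigr|\le C/n+C_bBn^{-b}.
\]
\end{theorem}

\begin{proof}
Couple the two experiments by stopping trajectories. The prior is a product, so they can share the parameters of their common edges. The local summaries of radius $5R$ agree unless some subject visits both an active state within $5R$ of $F$ and an active state farther than $10R$ from $F$. If such a subject starts in $u$, its number of jumps is at least
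\[
\max\{5R,\ d(F,u)-5R\}\ge2R+d(F,u)/4 .
\]
By \eqref{eq:basic} and a union bound, the summaries differ with probability at most $C_an\ee^{-2aR}$ for every $a>0$. Since $R\ge\log n$, this is at most $C_bn^{-b}$ for every $b>0$.

The expected loss $\mathcal L(\varphi)=\E\{-\log\varphi(\theta_F)\}$ therefore differs between the two experiments by at most $C_bBn^{-b}$. Taking $b=2$ shows that $\mathcal L(\varphi^\circ)$ differs by at most $C/n$. In each experiment,
\[
\cR(\varphi)=\mathcal L(\varphi)-\mathcal L(\varphi^\circ)+\cR(\varphi^\circ),
\]
and the last term lies in $[0,C/n]$ by \eqref{eq:circ}. Subtracting the two identities proves the claim.
\end{proof}

\subsection{Simulation consistency across graphs}

\begin{theorem}[One training stage for the whole family]
\label{thm:training}
Suppose that (C1)--(C4) hold and that every rule in the finite class $\mathcal Q$ is $B$-bounded. Let $\varepsilon_{\mathcal Q}=\min_{\varphi\in\mathcal Q}\max_{\tau\in\mathcal T}\cR(\varphi;\tau)$. For $b>0$ and $\alpha\in(0,1)$, with probability at least $1-\alpha$ over the simulations, the output of Algorithm~1 satisfies
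\[
\sup_{\cG\in\mathfrak F}\ \max_{1\le|F|\le k_0}\cR(\hat\varphi;\cG,F)
\le2\varepsilon_{\mathcal Q}+4B\Bigl\{\frac{2\log(2|\mathcal Q||\mathcal T|/\alpha)}M\Bigr\}^{1/2}+\frac Cn+C_bBn^{-b}.
\]
Moreover, $\varepsilon_{\mathcal Q}\le C/n$ if some $\varphi\in\mathcal Q$ satisfies $|\log\varphi-\log\varphi^\circ|\le1/n$ on $\Theta_F$ for every summary that can occur on a training graph.
\end{theorem}

\begin{proof}
Write $4\eta$ for the second term of the bound. By Hoeffding's inequality, with probability at least $1-\alpha$ every $\widehat{\mathcal L}_\tau(\varphi)$ is within $\eta$ of its mean. On this event, $\widehat{\mathcal L}_\tau(\varphi)-\min_\psi\widehat{\mathcal L}_\tau(\psi)$ is within $2\eta$ of
\[
\cR(\varphi;\tau)-\min_{\psi\in\mathcal Q}\cR(\psi;\tau).
\]
The subtracted minimum lies in $[0,\varepsilon_{\mathcal Q}]$. The minimized training criterion is therefore at most $\varepsilon_{\mathcal Q}+2\eta$, and $\max_\tau\cR(\hat\varphi;\tau)\le2\varepsilon_{\mathcal Q}+4\eta$. Theorem~\ref{thm:transfer} gives the first claim. The second follows from \eqref{eq:circ}.
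\end{proof}

Only finitely many summaries can occur on the training graphs. The last condition of Theorem~\ref{thm:training} thus asks a network to approximate a mean and a covariance matrix at finitely many inputs, which is possible with $B=O(n)$. A budget of order $n^4\log(2|\mathcal Q||\mathcal T|/\alpha)$ per training graph then gives error $O(1/n)$ on every graph of the family. Neither the network nor the budget depends on the size of the graph to which the network is later applied.

\section{Discussion}
\label{sec:discussion}

Under (C1)--(C4), amortization extends from datasets to transition graphs. The exact posterior of a transition is determined, to Kullback--Leibler error $O(1/n)$, by the counts in a neighborhood of logarithmic radius. Training and validation can therefore be carried out on small graphs. This answers the question of \citet{zz2026} about sharing across graphs, for a broad family within their setting of a common schedule and discrete strata.

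The threshold has a consequence for study design. Acyclicity guarantees identifiability, but for $\nu>1$ it does not make a large model estimable from polynomially many subjects. The exponential rate depends on the schedule only through $\delta$. Gaps of eleven and thirteen months have $\delta$ equal to one month, so their critical exit rate is twelve times that of two annual gaps. The constants still depend on the schedule, and this comparison concerns growth in $S$ only.

Several restrictions remain. First, the design starts equally many subjects in each active state, so it excludes a cohort that enters through a single state. Second, the edges have separate parameters with independent priors. Third, coverage at every parameter value is proved for the explicit rule, whereas the guarantee for a trained network is an average over the prior. We have not bounded the network size needed or analyzed numerical training, and the constants are not optimized.

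Two mathematical questions are left open. One is whether Theorem~\ref{thm:bvm} extends to bounded-degree graphs of exponential growth, such as trees that record the order of events. The other is whether the bound on detours in (C4b) can be removed when (C1) holds.

\appendix

\section{Proof of Lemma~\ref{lem:likelihood}}
\label{app:likelihood}

We use the Marcinkiewicz--Zygmund inequality in the following form: for independent centered variables and $q\ge2$,
\begin{equation}
\label{eq:mz}
\Bigl\|\sum_iX_i\Bigr\|_q\le C_q\Bigl(\sum_i\|X_i\|_q^2\Bigr)^{1/2}.
\end{equation}

\paragraph{Part (a).}
Fix a stratum, $t=\Delta_k$, an active state $r$, and a state $s$ with $m=j(r,s)<\infty$. Write $q_{uw}$ for intensities and $q_u$ for exit rates. The probability $P_{rs}$ is the sum, over paths $\mathbf s=(s_0,\ldots,s_j)$ from $r$ to $s$, of
\[
W_{\mathbf s}=\prod_{l<j}q_{s_ls_{l+1}}\int\exp\Bigl(-\sum_{l=0}^jq_{s_l}\tau_l\Bigr)d\tau .
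\]
The integral is over holding times with sum $t$, a set of volume $t^j/j!$. The paths with $j$ jumps have total weight at most $(\Lambda t)^j/j!$. A shortest path gives
\[
P_{rs}\ge p_m:=\ee^{-\Lambda t}(q_{\min}t)^m/m!,
\]
where $q_{\min}>0$ is the smallest possible edge intensity. Writing $|\mathbf s|$ for the number of jumps, we obtain
\begin{equation}
\label{eq:paths}
\sum_{\mathbf s}\ee^{6|\mathbf s|}W_{\mathbf s}\le\sum_{j\ge m}\frac{(\ee^6\Lambda t)^j}{j!}\le C^{1+m}p_m .
\end{equation}

For $a\le3$ we have $|\partial_{e_1}\cdots\partial_{e_a}W_{\mathbf s}|\le C(1+|\mathbf s|)^3W_{\mathbf s}$. This derivative vanishes unless $\mathbf s$ visits the origin of every $e_l$, which forces $|\mathbf s|\ge\max_ld(r,e_l)$. It is therefore at most $C\ee^{6|\mathbf s|-\sum_ld(r,e_l)}W_{\mathbf s}$. Derivatives of $\log P_{rs}$ are sums of products of derivatives of $P_{rs}$ divided by $P_{rs}$. Hence \eqref{eq:paths} gives, uniformly on $\Theta$,
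\begin{equation}
\label{eq:transition}
|\partial_{e_1}\cdots\partial_{e_a}\log P_{rs}|\le C^{1+j(r,s)}\,\ee^{-\sum_ld(r,e_l)} .
\end{equation}
Every observed transition $r\to s$ of subject $i$ from an active state has $j(r,s)\le\xi_i$ and $d(u,r)\le\xi_i$. Summing over the $T$ intervals proves (a).

\paragraph{Part (b).}
The bound on $U_e$ follows from (a), \eqref{eq:basic} and \eqref{eq:mz}. Next,
\[
J_{ef}=-\frac1n\sum_i\E_\theta\,\partial_e\partial_f\ell_i,\qquad
\partial_{f'}J_{ef}=-\frac1n\sum_i\E_\theta\bigl(\partial_{f'}\partial_e\partial_f\ell_i+\partial_e\partial_f\ell_i\,\partial_{f'}\ell_i\bigr).
\]
Apply (a) and the triangle inequality, and sum over starting states. This gives
\begin{equation}
\label{eq:Jdecay}
|J_{ef}|\le C\ee^{-d(e,f)/3},\qquad|\partial_{f'}J_{ef}|\le C\ee^{-\{d(e,f)+d(e,f')\}/3}.
\end{equation}
In particular $J\preceq CI$.

For the lower bound, fix a direction $y$ and put $b_r^{(k,g)}=\sum_s|y^\top\nabla P_{rs}^{(k,g)}|$. Scores from different intervals are orthogonal, and $\E_\theta N_{r\cdot}^{(k,g)}\ge n\ee^{-\Lambda t_T}$. By the Cauchy--Schwarz inequality,
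\[
y^\top Jy=\sum_{k,g,r}\frac{\E_\theta N_{r\cdot}^{(k,g)}}n\sum_{s:\,j(r,s)<\infty}\frac{(y^\top\nabla P^{(k,g)}_{rs})^2}{P^{(k,g)}_{rs}}
\ge c\sum_{k,g,r}(b_r^{(k,g)})^2 .
\]
For interior $\theta$, apply Lemma~\ref{lem:local} with $\vartheta=\theta+ty$ and let $t\to0$. This gives
\[
|y_e|\le C\sum_r\ee^{-c_0d(e,r)}\sum_{k,g}b_r^{(k,g)}.
\]
The kernel has bounded row and column sums by \eqref{eq:basic}, so the Schur test yields $|y|^2\le Cy^\top Jy$. Continuity extends this to all of $\Theta$.

Decay of the inverse follows by the conjugation argument of \citet{ct1973}. By \eqref{eq:Jdecay}, $J$ is block diagonal across sets of edges at infinite distance, so we restrict to the block containing $e$. Let $W$ multiply the coordinates of edge $f$ by $\ee^{\kappa d(e,f)}$. By the Schur test, the spectral norm of $WJW^{-1}-J$ is at most
\[
C\sum_{m\ge0}v(m)\ee^{-m/3}(\ee^{\kappa m}-1).
\]
For a small constant $\kappa>0$, this is less than half the lower bound on $J$. Then $WJ^{-1}W^{-1}$ has bounded norm, and its $(f,e)$ block is $\ee^{\kappa d(e,f)}(J^{-1})_{fe}$. This proves (b).

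\paragraph{Part (c).}
The first bound follows from \eqref{eq:Jdecay}, the mean value theorem on the convex set $\Theta$, and \eqref{eq:basic}. For the second, part (a), \eqref{eq:mz} and Minkowski's inequality give
\[
\|\partial_fU_e(\theta)+J_{ef}(\theta)\|_4\le Cn^{-1/2}\ee^{-d(e,f)/3},\qquad
\Bigl\|\sup_\Theta|\partial_f\partial_{f'}U_e|\Bigr\|_4\le C\ee^{-\{d(e,f)+d(e,f')\}/3}.
\]
Taylor's formula and H\"older's inequality now give
\[
\|U_e(\tilde\theta)-U_e(\theta)+\{J(\theta)(\tilde\theta-\theta)\}_e\|_2\le C/n .
\]
By the first bound, replacing $J(\theta)$ by $J(\tilde\theta)$ adds at most $C/n$. \qed

\section{Proof of Lemma~\ref{lem:localization}}
\label{app:localization}

\paragraph{Part (a).}
We first bound the error in one row, suppressing $(k,g)$. Given the states at $t_{k-1}$, row $r$ is multinomial with $N=N_{r\cdot}$ trials. If $N\ge1$, then \eqref{eq:mz} bounds the conditional $L^8$ norm of $|\widehat P-P(\theta)|_r$ by $CN^{-1/2}\sum_sP_{rs}^{1/8}$. At most $v(0)^m$ states have $j(r,s)=m$, and each has $P_{rs}\le(\Lambda\Delta_k)^m/m!$. The sum over $s$ is therefore bounded. The error never exceeds $2$, and $N\ge cn$ except with probability $\ee^{-cn}$. Hence
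\begin{equation}
\label{eq:noise}
\bigl\||\widehat P-P(\theta)|_r\bigr\|_8\le Cn^{-1/2}.
\end{equation}

If $d(e,r)\le R$, the chains on $\cG$ and $\cG[e,2R]$ started from $r$ agree unless more than $R$ jumps occur. Thus $|P(\vartheta)-\bar P(\vartheta)|_r\le C\ee^{-R}$ uniformly in $\vartheta$. Extend the minimizer of \eqref{eq:pilot} to a point $\vartheta\in\Theta$ by using the true values on the remaining edges. Its criterion is no larger than that of $\theta$. Apply Lemma~\ref{lem:local} and the triangle inequality, bounding the rows beyond distance $R$ by \eqref{eq:basic}. This gives
\[
|\tilde\theta_e-\theta_e|\le C\sum_{r:\,d(e,r)\le R}\ee^{-c_0d(e,r)}\sum_{k,g}|\widehat P^{(k,g)}-P^{(k,g)}(\theta)|_r+C\ee^{-cR}.
\]
Here $c$ does not depend on $C_0$. For large $C_0$, part (a) follows from \eqref{eq:noise}.

\paragraph{Part (b).}
Suppose that $d(F,r)\le2R$ and $m=j(r,s)\le R$. Paths from $r$ with at most $R$ jumps are the same in $\cG$ and $\cG'$ and have the same weights. Both $P_{rs}$ and $P'_{rs}$ are at least $p_m$. By \eqref{eq:paths}, the longer paths contribute at most $C^{1+m}\ee^{-R}p_m$ to either probability and to each of its first derivatives. With \eqref{eq:transition}, this gives
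\begin{equation}
\label{eq:truncscore}
\sup_\Theta|\partial_f\log P_{rs}-\partial_f\log P'_{rs}|\le C^{1+m}\ee^{-R}.
\end{equation}

Let $f$ be an edge of $\cG'$. Each of $nU_f$, $nU'_f$ and $nU_f^{\loc}$ is a sum over subjects. By \eqref{eq:transition}, applied to $\cG$ and $\cG'$, a subject starting in $u$ contributes at most $C^{1+\xi_i}\ee^{-d(u,f)}$ to each sum, uniformly on $\Theta$. The suprema of $|U_f|$, $|U'_f|$ and $|U^{\loc}_f|$ therefore have bounded $L^2$ norms.

Now suppose that $d(F,f)\le R$. Consider a subject with $d(u,f)\le R/2$ and $\xi_i\le R/2$. Every active state it visits lies within $2R$ of $F$, so stopping does not change its trajectory. Its contributions to $nU'_f$ and $nU_f^{\loc}$ coincide. By \eqref{eq:truncscore}, they differ from its contribution to $nU_f$ by at most $C^{1+\xi_i}\ee^{-R}$. At most $nGv(R)$ subjects start this close to $f$. By \eqref{eq:basic} and Minkowski's inequality, the subjects with $d(u,f)>R/2$ or $\xi_i>R/2$ contribute at most $Cn\ee^{-R/4}$ in $L^2$. Hence
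\[
\Bigl\|\sup_\Theta|U_f^{\loc}-U'_f|\Bigr\|_2+\Bigl\|\sup_\Theta|U'_f-U_f|\Bigr\|_2\le C\ee^{-R/4}\qquad\text{if }d(F,f)\le R .
\]

Finally, $|V_{ef}|\le C\ee^{-cd(e,f)}$ for every dataset, by Lemma~\ref{lem:likelihood}(b) for $\cG'$. For $e\in F$, the edges with $d(F,f)>R$ have $d(e,f)>R$. Splitting the sum over $f$ at $d(F,f)=R$ bounds both terms in part (b) by $C\ee^{-cR}$. This is at most $C/n$ for large $C_0$. \qed

\end{document}
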